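# Optimal kernel regression bounds determine the regret of Bayesian optimization under corrupted and heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal worst-case bounds for kernel regression describe what a data set leaves undetermined. We show that they also determine what sequential optimization can achieve. The measurements may simultaneously contain adversarial corruptions, energy-bounded noise, model errors, heavy-tailed noise and outliers. The constants describing the function and the noise may be unknown within a nested family. For every kernel on a finite input set, we give a deterministic condition on the optimal bounds that is necessary for a list of regret guarantees, and sufficient up to logarithmic factors. For Matérn kernels on a cube, we evaluate the condition in closed form. This gives the minimax regret under corruption and under heavy tails, closing two polynomial gaps, as well as the price of not knowing the norm of the function or the size of the noise.

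## 1 Introduction

Uncertainty bounds for kernel regression are usually computed in order to act on them. Lahr et al. [2025] found the tightest bound when the latent function has bounded norm in a reproducing kernel Hilbert space (RKHS) and the noise has bounded energy. Scharnhorst et al. [2023] and Lahr et al. [2026] treat other bounded noise sets. None of these bounds requires independent or unbiased noise. Lahr et al. [2025] leave open how effective their bound is for Bayesian optimization, and how to deal with a mis-specified kernel or unknown norm bounds.

With sub-Gaussian noise and known constants, Bayesian optimization is well understood. Up to logarithms, the regret after $T$ rounds is $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain [Valko et al., 2013; Scarlett et al., 2017; Ma and Scarlett, 2026]. Outside this setting, the published bounds known to us differ by powers of $T$, even for Matérn kernels. This is the case for adversarial corruptions [Cai and Scarlett, 2021; Bogunovic et al., 2022] and for heavy tails [Chowdhury and Gopalan, 2019; Tajdini et al., 2025].

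**Contribution.** We characterize the achievable regret kernel by kernel, for all these disturbances together.

- A list of regret guarantees for nested models is achievable, up to logarithmic factors, exactly when the optimal bounds satisfy a deterministic design condition (Theorem 1).
- For every kernel, adversarial noise of *total* energy $\Gamma^2$ is as hard as Gaussian noise of variance $\Gamma^2$ *per measurement*, up to the same factors (Corollary 1).
- For Matérn kernels, we obtain the minimax regret and the optimal trade-off for unknown constants (Theorem 2).
- The dependence of Theorem 1 on the number of inputs is sharp. The example that shows this also closes the gap for linear bandits with heavy-tailed martingale noise (Proposition 2).

**Notation.** The gap of a function is $\Delta_f(x)\doteq\max f-f(x)$. A *design* is a finite nonnegative measure $\mu$ on the input set, whose mass represents the number of measurements. We write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$, $\langle a,h\rangle_\mu\doteq\int ah\,d\mu$, and $p'$ for the conjugate exponent of $p$. Clipping is denoted by $[z]_\tau\doteq\max\{-\tau,\min\{\tau,z\}\}$. Finally, $\gamma_T$ is the maximum of $\frac12\log\det(I+G)$ over Gram matrices $G$ of $T$ inputs, with repetitions allowed.

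## 2 Problem set-up

In rounds $t=1,\dots,T$, an algorithm chooses $x_t\in\mathcal X$, using past measurements and fresh randomness. It then observes

$$y_t=f(x_t)+w^{(1)}_t+w^{(2)}_t+w^{(\infty)}_t+\xi_t+o_t .$$

**Assumption 1.** The set $\mathcal X$ is finite, and $f$ belongs to a closed convex set $\mathcal F=-\mathcal F\subseteq[-1,1]^{\mathcal X}$.

The main example is the ball of an arbitrary kernel $k$,

$$\mathcal F=\{f:\ \|f\|_{\mathcal H_k}\le\Gamma_f,\ \|f\|_\infty\le1\}.\tag{1}$$

Only $\log|\mathcal X|$ enters the results, so continuous domains can be treated by discretization.

**Assumption 2.** The noise in round $t$ may depend on the past and on $x_t$, subject to three conditions.

1. The sequences $w^{(p)}\in\mathbb R^T$ satisfy $\|w^{(p)}\|_p\le\Gamma_p$ for $p\in\{1,2,\infty\}$.
2. Given the past and $x_t$, the variable $\xi_t$ has mean zero and $r$-th absolute moment at most $\sigma^r$, where $r\in(1,2]$ and $\sigma\ge1$.
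3. The outlier $o_t$ is nonzero in at most $m$ rounds, for an integer $m\ge0$.

Here $\Gamma_1$ is the usual corruption budget, $\Gamma_2^2$ is the noise energy, and $\Gamma_\infty$ covers a uniform model error. A *model* $\mathcal M$ consists of $\mathcal F$ and these constants. The *regret* of an algorithm on $\mathcal M$ is the supremum of $\mathbb E\sum_{t\le T}\Delta_f(x_t)$ over all admissible functions and noise processes.

Unknown constants are described by a list of models.

**Assumption 3.** The models $\mathcal M_1,\dots,\mathcal M_J$ are nested. That is, $\mathcal F,\Gamma_1,\Gamma_2,\Gamma_\infty,\sigma,m$ are nondecreasing in the model index, and $r$ is nonincreasing.

The algorithm knows the list but not the true index. The case $J=1$ is the minimax problem with known constants.

## 3 Regret in terms of optimal bounds

We first replace the random noise and the outliers by one deterministic budget. Let

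$$q\doteq\frac r{r-1},\qquad \Gamma_\xi\doteq\sigma(m+1)^{1/q},\qquad \mathcal P\doteq\big((1,\Gamma_1),(2,\Gamma_2),(\infty,\Gamma_\infty),(q,\Gamma_\xi)\big).$$

Call $h\in\mathcal F$ *hidden* under a design $\mu$ if it is a sum of four functions $u$, one for each $(p,\Gamma)\in\mathcal P$, with $\|u\|_{p,\mu}\le\Gamma$. The set $\mathcal N(\mu)$ of hidden functions shrinks when mass is added to $\mu$. Define

$$\omega_\mu(x,x')\doteq\sup_{h\in\mathcal N(\mu)}\ h(x)-h(x').\tag{2}$$

For an RKHS ball and the single pair $(2,\Gamma_2)$, this is the optimal bound of Lahr et al. [2025] with the Dirac noise kernel and zero measurements, applied to a difference of function values. We write $\mathcal N_j$ and $\omega^j$ when referring to $\mathcal M_j$.

### 3.1 Bounds for a given design

The deterministic quantity (2) yields a confidence interval under the full noise model.

**Lemma 1.** Let Assumptions 1 and 2 hold, let $\mu$ have integer mass $n\le T$, and draw $n$ inputs independently from $\mu/n$. For any $x,x'$ and $L\ge1$, there is an estimator $D(x,x')$ such that, with probability at least $1-3e^{-L}$,

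$$|D(x,x')-f(x)+f(x')|\le12L^{1/q}\,\omega_\mu(x,x').$$

*Sketch of proof:* The dual of (2) provides weights $a$, and the estimator is $\sum_t[a(x_t)y_t]_\tau$. Each term of the dual objective controls one source of error. See Appendix A.1.

Conversely, the noise can conceal any hidden function.

**Lemma 2.** Run any algorithm on exact measurements of $g/5$, where $g\in\mathcal F$. Let $\mu$ be the expected counting measure of its first $n\le T$ inputs, and let $h\in\mathcal N(\mu)$. Then there are admissible noise processes for $f_\pm\doteq(g\pm h)/5$, and a coupling, under which the first $n$ inputs and measurements of all three runs coincide with probability at least $3/5$.

*Sketch of proof:* Each noise component cancels its share of $h$. The component $\xi$ keeps mean zero through rare spikes, and the outliers erase up to $m$ of them. See Appendix A.2.

Taking $g=0$ shows that every estimator errs by at least $\omega_\mu(x,x')/5$ with probability at least $3/10$ on some instance. At a fixed confidence level, Lemma 1 is therefore optimal up to a constant for every kernel and design.

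### 3.2 Achievable regret

Call a nondecreasing vector $R=(R_1,\dots,R_J)$ *certifiable* if, for every $i$, every $g\in\mathcal F_i$ and every $n\in\{1,\dots,T\}$, some design $\mu$ of mass $n$ satisfies

$$\int\Delta_g\,d\mu\le R_i,\tag{3a}$$

$$\omega^j_\mu(x,x')\le\Delta_g(x)+\Delta_g(x')+R_j/n\qquad\text{for all }j\ge i\text{ and all }x,x'.\tag{3b}$$

In words, the design is cheap if $g$ is the truth, and its optimal bounds resolve the gaps of $g$ in every larger model. The condition involves neither an algorithm nor a noise distribution.

Let $q_1\ge2$ be the exponent $q$ of $\mathcal M_1$, and set

$$L\doteq\log(3J|\mathcal X|^2T),\qquad\Lambda\doteq1200\,L^{1/q_1}\log_2(2T).$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $R$ be nondecreasing.

1. If some algorithm has regret at most $R_j$ on $\mathcal M_j$ for every $j$, then $17R$ is certifiable.
2. If $R$ is certifiable, the algorithm below has regret at most $\Lambda R_j$ on $\mathcal M_j$ for every $j$.

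Part 1 also holds for any $\sigma\ge0$, and for classes of continuous functions on $[0,1]^d$.

**Algorithm.** Put $K\doteq12L^{1/q_1}$ and $(i_0,g_0)\doteq(1,0)$. For $\ell=0,1,\dots$, until $T$ rounds have been played:

1. Take a design $\mu_\ell$ satisfying (3) for the index $i_\ell$, the function $g_\ell/(32K)$ and the mass $n_\ell\doteq2^\ell$. Draw $n_\ell$ inputs independently from $\mu_\ell/n_\ell$.
2. From these measurements, form the estimators $D^j$ of Lemma 1 for each model. Let $\mathcal C^j_\ell$ be the set of functions $g$ with $|D^j(x,x')-g(x)+g(x')|\le K\omega^j_{\mu_\ell}(x,x')$ for all $x,x'$.
3. Let $i_{\ell+1}$ be the smallest $i$ for which $\mathcal F_i\cap\bigcap_{j\ge i}\mathcal C^j_\ell$ is nonempty, and pick $g_{\ell+1}$ in that set. If there is no such $i$, keep $(i_\ell,g_\ell)$.

*Sketch of proof:* For part 1, use the expected design of the given algorithm on $g/5$. If (3b) failed, Lemma 2 would produce two indistinguishable functions with no common near-maximizer. For part 2, (3b) halves the additive error of the estimated gaps in each phase. Condition (3a) then limits the true regret of each phase to $O(KR_j)$. See Appendix B.

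Thus the algorithm above matches the guarantees of any other algorithm, on all $J$ models simultaneously, within the factor $17\Lambda$.

### 3.3 Special cases

**Energy-bounded noise.** For $r=2$ and $m=0$, variance and energy enter (2) in the same way.

**Corollary 1.** Let Assumption 1 hold and let $\Gamma\ge1$. The minimax regrets over $\mathcal F$ for the following noise classes agree within a factor $100\Lambda$, where $J=1$ and $q_1=2$:

- adversarial noise with $\sum_tw_t^2\le\Gamma^2$;
- conditionally centered noise with conditional variance at most $\Gamma^2$;
- independent Gaussian noise with mean zero and variance $\Gamma^2$.

**Matérn kernels.** Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$. Let each $\mathcal F_j$ have the form (1), with $\Gamma_f\ge1$ nondecreasing in $j$. Using the constants of $\mathcal M_j$, define

$$\delta_j(R)\doteq\min\left\{1,\ \max\left\{\Gamma_\infty,\ \max_{(p,\Gamma)\in\mathcal P,\ p<\infty}\Big(\frac{\Gamma_f^{d/\nu}\Gamma^p}{R}\Big)^{\frac{\nu}{(p-1)\nu+d}}\right\}\right\}.$$

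**Theorem 2.** Let Assumptions 2 and 3 hold. There are constants $c,C>0$, depending only on $k$ and $d$, with the following properties.

1. For every $R\in[1,T]$, one algorithm has regret at most $C\sqrt{\log(2JT)}\,\log^3(2T)\,\big(R+T\delta_j(R)\big)$ on every $\mathcal M_j$.
2. Every algorithm with regret at most $R>0$ on $\mathcal M_1$ has regret at least $cT\delta_j(R)$ on $\mathcal M_j$.

In particular, up to powers of $\log T$, the minimax regret for known constants is

$$\min\left\{T,\ \ \Gamma_\infty T+\sum_{(p,\Gamma)\in\mathcal P,\ p<\infty}T\Big(\frac{\Gamma_f^{d/\nu}\Gamma^p}{T}\Big)^{\frac\nu{p\nu+d}}\right\}.\tag{4}$$

Consider the base model with $\Gamma_f=\sigma=1$, $r=2$ and no other noise, whose rate is $\rho_0\doteq T^{(\nu+d)/(2\nu+d)}$. The table varies one constant at a time. Its last column gives the best regret among algorithms that retain the rate $\rho_0$ on the base model. Each entry is added to $\rho_0$ and capped at $T$, and logarithms are omitted.

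| Constant | Known | Unknown |
|---|---|---|
| RKHS norm $\Gamma_f$ | $\Gamma_f^{d/(2\nu+d)}\rho_0$ | $\Gamma_f^{d/(\nu+d)}\rho_0$ |
| Energy $\Gamma_2^2$ | $\Gamma_2^{2\nu/(2\nu+d)}\rho_0$ | $\Gamma_2^{2\nu/(\nu+d)}\rho_0$ |
| Corruption $\Gamma_1$ | $T(\Gamma_1/T)^{\nu/(\nu+d)}$ | $T(\Gamma_1/\rho_0)^{\nu/d}$ |
| Moment order $r$ | $T^{1-\nu/(q\nu+d)}$ | $T\rho_0^{-\nu/((q-1)\nu+d)}$ |
| Outliers $m$ | $m^{\nu/(2\nu+d)}\rho_0$ | $m^{\nu/(\nu+d)}\rho_0$ |
| Model error $\Gamma_\infty$ | $\Gamma_\infty T$ | $\Gamma_\infty T$ |

**Arbitrary kernels.** The criterion also gives a bound in terms of the information gain.

**Proposition 1.** Let Assumptions 1 and 2 hold with $J=1$ and the class (1). Put $\gamma\doteq\lfloor3\gamma_T\rfloor+1$ and

$$\rho\doteq(\Gamma_f+\Gamma_2)\sqrt{T\gamma}+\Gamma_1\gamma+\Gamma_\infty T\sqrt\gamma+\Gamma_\xi T^{1/r}\sqrt\gamma .$$

Then $8\rho\log_2(2T)$ is certifiable.

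**Linear kernel.** The factor $L^{1/q_1}$ in Theorem 1 cannot be removed.

**Proposition 2.** Let $\mathcal X=\{\pm d^{-1/2}\}^d$, $k(x,x')=x^\top x'$ and $\Gamma_f=\sigma=1$, with $\xi$ as the only noise. If $T\ge d^{1+q/2}$, every algorithm has regret at least $c\,d^{1/2+1/q}\,T^{1/r}/\sqrt{\log(eT)}$, for an absolute constant $c>0$.

Here Proposition 1 certifies $\sqrt d\,T^{1/r}$ up to powers of $\log T$, and $\log|\mathcal X|=d\log2$. The upper bound of Theorem 1 is thus attained up to such powers. Theorem 2 and both propositions are proved in Appendix C.

## 4 Related work and discussion

### 4.1 Recovering existing results as particular cases

For the base model, (4) is the standard Matérn rate [Valko et al., 2013; Scarlett et al., 2017]. Ma and Scarlett [2026] prove a lower bound of order $\sqrt{T\gamma_T/\log T}$ for general continuous kernels. Their result is the closest kernel-by-kernel statement, and it concerns uncorrupted, light-tailed noise.

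The duality behind Lemma 1 is classical in optimal recovery [Micchelli and Rivlin, 1977]. Donoho [1994] related Gaussian estimation of linear functionals to recovery under energy-bounded noise, and Juditsky and Nemirovski [2009] treated further observation schemes. Corollary 1 extends Donoho's correspondence to sequential optimization.

Decision-estimation coefficients give general bounds for interactive learning, which are nearly tight for convex stochastic model classes [Foster et al., 2021; Chen et al., 2024]. Chen and Rakhlin [2025] extend them to contaminated environments. Theorem 1 treats budgets shared across all rounds and a separate guarantee for each model, through an explicit deterministic criterion.

Several ingredients of our algorithm have precedents. Gap-weighted designs appear in Wagenmaker et al. [2021], and robust estimation on sampled designs in Camilleri et al. [2021]. The concentration argument follows Catoni [2012], and the choice of model index follows Lepski [1990].

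### 4.2 Comparison with results for adversarial noise

The best kernel bound under corruption known to us is $\sqrt{T\gamma_T}+\Gamma_1\gamma_T^{3/2}$, up to logarithms [Bogunovic et al., 2022]. Proposition 1 reduces the second term to $\Gamma_1\gamma_T$, the analogue of the linear-bandit term of He et al. [2022].

For Matérn kernels, (4) is sharper still. It matches the lower bound $\Gamma_1^{\nu/(\nu+d)}T^{d/(\nu+d)}$ of Cai and Scarlett [2021] for all $\nu$ and $d$. Kang et al. [2023] obtained the corresponding result for Lipschitz functions.

The term $\Gamma_\infty T\sqrt{\gamma_T}$ is due to Bogunovic and Krause [2021]. Smaller amplification of the model error has been obtained for structured kernels [Maran and Szepesvári, 2026], and we do not claim this term on its own as new.

### 4.3 Comparison with results for stochastic noise

Under heavy tails, Chowdhury and Gopalan [2019] proved a Matérn lower bound with exponent $1-\nu/(q\nu+d)$. Tajdini et al. [2025] obtained the upper exponent $1-\nu/(q\nu+qd/2)$. By (4), the former is the correct one.

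For linear bandits, Tajdini et al. [2025] left the factor in front of $T^{1/r}$ between $d^{2/q}$ and $d^{1/2+1/q}$. Proposition 2 shows that the latter is correct when the noise law may depend on the past. Rare spikes are a standard device in such lower bounds [Bubeck et al., 2013].

Trade-offs for unknown smoothness under light-tailed noise were found by Locatelli and Carpentier [2018], Hadiji [2019], and Liu and Singh [2023]. Theorem 2 uses a hidden bump, as their lower bounds do, and local polynomials, as in Liu et al. [2021]. Theorem 1 determines the trade-off for every nested family of symmetric convex classes.

### 4.4 Limitations

The characterization loses the factor $\Lambda$, so it does not resolve the logarithmic terms that matter for the squared-exponential kernel. The normalization $\sigma\ge1$ excludes the noise-free limit. For $0<\sigma<1$, the scaling argument of Appendix B.3 loses a further factor $1/\sigma$. Non-nested models and safety constraints on the inputs are not covered. The constants are not optimized, and we make no claim about practical performance.

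## 5 Conclusions

Up to logarithmic factors, optimal worst-case regression bounds determine which regret guarantees are possible, for every kernel and under adversarial and heavy-tailed disturbances together. For Matérn kernels this identifies the minimax rates. It also shows that an unknown model error costs only logarithmic factors, whereas an unknown RKHS norm or noise energy has an unavoidable polynomial price. A comparable criterion for safe exploration remains open.

## References

- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- I. Bogunovic, Z. Li, A. Krause, and J. Scarlett. A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. *NeurIPS*, 2022.
- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- X. Cai and J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*, 2021.
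- R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. *COLT*, 2025.
- S. R. Chowdhury and A. Gopalan. Bayesian optimization under heavy-tailed payoffs. *NeurIPS*, 2019.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
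- J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- Y. Kang, C.-J. Hsieh, and T. Lee. Robust Lipschitz bandits to adversarial corruptions. *NeurIPS*, 2023.
- A. Lahr, J. Köhler, A. Scampicchio, and M. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. *NeurIPS*, 2025.
- A. Lahr, A. Scampicchio, J. Köhler, and M. Zeilinger. Optimal uncertainty bounds for multivariate kernel regression under bounded noise. arXiv:2603.16481, 2026.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Y. Liu and A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*, 2023.
- Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.
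- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. Preprint, 2026.
- C. Micchelli and T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- P. Scharnhorst, E. Maddalena, Y. Jiang, and C. Jones. Robust uncertainty bounds in reproducing kernel Hilbert spaces. *IEEE Trans. Autom. Control*, 2023.
- A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. *NeurIPS*, 2025.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
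- A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

# Technical Appendix

Appendix A proves the two lemmas. Appendix B proves Theorem 1 and Corollary 1. Appendix C treats the remaining special cases.

## A Bounds for a given design

### A.1 Proof of Lemma 1

**Weights.** Put $\theta\doteq\omega_\mu(x,x')$. On the support of $\mu$, let $\mathcal W$ be the Minkowski sum of the four norm balls given by $\mathcal P$. Then

$$\theta=\max_{h\in\mathcal F,\,u\in\mathcal W}\ \inf_a\ \big\{h(x)-h(x')-\langle a,h-u\rangle_\mu\big\}.$$Both $\mathcal F$ and $\mathcal W$ are compact and convex, so the minimax theorem allows the two operations to be exchanged. The resulting function of $a$ is continuous, and it is coercive because $\Gamma_\xi>0$. Using the symmetry of $\mathcal F$, a minimizer $a$ satisfies

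$$\max_{h\in\mathcal F}\big|h(x)-h(x')-\langle a,h\rangle_\mu\big|+\sum_{(p,\Gamma)\in\mathcal P}\Gamma\|a\|_{p',\mu}=\theta.\tag{A.1}$$

If $\theta=0$, then $a=0$ and the estimator $D=0$ is exact. Otherwise, define

$$V\doteq(m+1)L,\qquad \tau\doteq\frac{\theta}{(m+1)L^{1/r}},\qquad a_t\doteq a(x_t),\qquad D\doteq\sum_{t=1}^n[a_ty_t]_\tau .$$

Note that $\tau V=\theta L^{1/q}$ and $m+L\le V$.

**Stochastic part.** Let $Z_t\doteq a_t(f(x_t)+\xi_t)$, and write $\mathbb E_{t-1}$ for expectation given the past. Then $\mathbb E_{t-1}Z_t=\langle a,f\rangle_\mu/n$. Since $|f|\le1\le\sigma$, Minkowski's inequality and (A.1) give

$$n\,\mathbb E_{t-1}|Z_t|^r\le(2\sigma)^r\|a\|_{r,\mu}^r\le4\theta^r(m+1)^{1-r}=4\tau^rV .$$

For every real $z$, we have $e^{[z]_1}\le1+z+|z|^r$. For $|z|\le1$ this follows from $e^z\le1+z+z^2$. The right side is at least $3$ for $z>1$, and at least $1$ for $z<-1$.

Applying this to $\pm Z_t/\tau$ and conditioning successively yields

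$$\mathbb E\exp\Big(\pm\frac1\tau\Big(\sum_t[Z_t]_\tau-\langle a,f\rangle_\mu\Big)\Big)\le e^{4V}.$$

By Markov's inequality, with probability at least $1-2e^{-L}$,

$$\Big|\sum_t[Z_t]_\tau-\langle a,f\rangle_\mu\Big|\le\tau(4V+L)\le5\tau V.\tag{A.2}$$

**Adversarial part.** The difference $|[a_ty_t]_\tau-[Z_t]_\tau|$ never exceeds $2\tau$, so the outlier rounds contribute at most $2\tau m$ in total. Clipping is 1-Lipschitz. In every other round, Young's inequality therefore bounds the difference by

$$|a_tw^{(1)}_t|+\frac{\theta\,(w^{(2)}_t)^2}{2\Gamma_2^2}+U_t,\qquad U_t\doteq\min\Big\{2\tau,\ \frac{\Gamma_2^2a_t^2}{2\theta}+\Gamma_\infty|a_t|\Big\}.$$

The middle term is omitted if $\Gamma_2=0$. By (A.1) and the budgets, the first two terms sum to at most $3\theta/2$.

The variables $U_t$ are independent, and (A.1) gives $\sum_t\mathbb EU_t\le\theta$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_tU_t/2\tau)\le e^{\theta/\tau}$. Thus $\sum_tU_t\le2\theta+2\tau L$ with probability at least $1-e^{-L}$.

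Adding (A.2) and the bias in (A.1), the total error is at most

$$\tfrac92\theta+5\tau V+2\tau(m+L)\le\tfrac92\theta+7\theta L^{1/q}\le12\,\theta L^{1/q}.\qquad\square$$

### A.2 Proof of Lemma 2

Convexity and symmetry give $f_\pm\in\mathcal F$. Write $h=u_1+u_2+u_\infty+u_\xi$ as in the definition of $\mathcal N(\mu)$. We describe the noise for $f_\pm$ in rounds $t\le n$ and set it to zero afterwards.

For $p\in\{1,2,\infty\}$, let $w^{(p)}_t=\mp u_p(x_t)/5$ whenever the budget permits, and zero otherwise.

Put $v_t\doteq u_\xi(x_t)/5$ and $\alpha_t\doteq\min\{1,(2|v_t|/\sigma)^q\}$. Draw $B_t\sim\mathrm{Bernoulli}(\alpha_t)$ and set

$$\xi_t=\pm v_t(B_t/\alpha_t-1).$$

If $v_t=0$ or $\sigma=0$, set $\alpha_t=B_t=\xi_t=0$ instead. In the latter case, $u_\xi$ vanishes $\mu$-almost everywhere.

The variable $\xi_t$ is conditionally centered, and it vanishes if $\alpha_t=1$. For $0<\alpha_t<1$, the identity $q(r-1)=r$ shows that its conditional $r$-th moment is

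$$|v_t|^r\big(1-\alpha_t+\alpha_t(1/\alpha_t-1)^r\big)\le2|v_t|^r\alpha_t^{1-r}=2^{1-r}\sigma^r\le\sigma^r.\tag{A.3}$$

In the first $m$ rounds with $B_t=1$, choose $o_t$ so that $\xi_t+o_t=\mp v_t$. Otherwise let $o_t=0$. Both noise processes are admissible.

Couple the three runs by using the same random seed for the algorithm and the same independent uniform variables to generate the $B_t$. Along the inputs of the exact run, consider the event

$$E\doteq\Big\{\sum_{t\le n}|u_p(x_t)/5|^p\le\Gamma_p^p\ \text{ for }p=1,2,\quad\sum_{t\le n}B_t\le m\Big\}.$$

These inputs almost surely avoid $\mu$-null sets. This takes care of the budget $\Gamma_\infty$ and of any budget equal to zero. Markov's inequality gives

$$\Pr(E^c)\le\frac15+\frac1{25}+\frac{(2/5)^q\,\Gamma_\xi^q}{\sigma^q(m+1)}\le\frac25,$$

where the last term is absent if $\sigma=0$. On $E$, induction over $t$ shows that the total noise is $\mp h(x_t)/5$ and that the three runs coincide. $\square$

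## B Proof of Theorem 1

### B.1 Necessity

Fix $i$, $g\in\mathcal F_i$ and $n\le T$. Let $\mu$ be the expected counting measure of the first $n$ inputs on exact measurements of $g/5$. This instance belongs to $\mathcal M_i$, and gaps are nonnegative, so $\int\Delta_g\,d\mu\le5R_i$.

Fix $j\ge i$, $h\in\mathcal N_j(\mu)$ and $x,x'$, and put

$$H\doteq h(x)-h(x')-\Delta_g(x)-\Delta_g(x').$$

For $f_\pm=(g\pm h)/5$ and every input $z$,

$$\Delta_{f_+}(z)+\Delta_{f_-}(z)\ge f_+(x)+f_-(x')-\tfrac25g(z)\ge H/5.\tag{B.1}$$

Apply Lemma 2 in the model $\mathcal M_j$. Summing (B.1) over the $n$ common inputs gives $\frac35\cdot nH/5\le2R_j$. Hence $H\le17R_j/n$.

The design $\mu$ does not depend on $j,h,x,x'$, so it satisfies (3) for $17R$. Neither this argument nor Lemma 2 uses $\sigma\ge1$ or the finiteness of $\mathcal X$. $\square$

### B.2 Sufficiency

Let the true instance belong to $\mathcal M_{j_*}$. Write $R_*\doteq R_{j_*}$ and $\epsilon_\ell\doteq16KR_*/n_\ell$.

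**Initial gap.** Every design of mass one hides $f$, because $\|f\|_{q,\mu}\le1\le\Gamma_\xi$. Thus (3b) with $g=0$ and $n=1$ gives

$$\Delta_f\le R_*.\tag{B.2}$$

**Validity of the bounds.** Let $E_\ell$ be the event that $f\in\mathcal C^j_{\ell'}$ for all $j\ge j_*$ and all $\ell'<\ell$. By Assumption 3 and Jensen's inequality, the instance belongs to every $\mathcal M_j$ with $j\ge j_*$. Lemma 1, applied conditionally at the start of each phase, gives

$$\Pr(E_\ell^c)\le3\ell J|\mathcal X|^2e^{-L}=\ell/T .$$

**Accuracy of the gaps.** We claim that on $E_\ell$,

$$i_\ell\le j_*,\qquad|\Delta_{g_\ell}-\Delta_f|\le\tfrac12\Delta_f+\epsilon_\ell.\tag{B.3}$$

For $\ell=0$, this follows from (B.2). Assume it for $\ell$, and work on $E_{\ell+1}$.

The function $f$ is feasible in step 3 for the index $j_*$. Hence $i_{\ell+1}\le j_*$, and both $f$ and $g_{\ell+1}$ lie in $\mathcal C^{j_*}_\ell$. Let $x^*$ maximize $f$, and put $\tilde g\doteq g_{\ell+1}-g_{\ell+1}(x^*)$. Using (3b) for $g_\ell/(32K)$ and then (B.3),

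$$\begin{aligned}|\tilde g(x)+\Delta_f(x)|&\le2K\omega^{j_*}_{\mu_\ell}(x,x^*)\\&\le\tfrac1{16}\big(\Delta_{g_\ell}(x)+\Delta_{g_\ell}(x^*)\big)+\tfrac18\epsilon_\ell\\&\le\tfrac12\Delta_f(x)+\tfrac14\epsilon_\ell .\end{aligned}$$

It follows that $0\le\max\tilde g\le\epsilon_\ell/4$. Since $\Delta_{g_{\ell+1}}=\max\tilde g-\tilde g$ and $\epsilon_{\ell+1}=\epsilon_\ell/2$, the claim holds for $\ell+1$.

**Regret.** The event $E_\ell$ is determined before phase $\ell$. On it, (B.3) and (3a) bound the conditional expected regret of the phase by

$$\int\Delta_f\,d\mu_\ell\le2\int\Delta_{g_\ell}\,d\mu_\ell+2n_\ell\epsilon_\ell\le64KR_{i_\ell}+32KR_*\le96KR_* .$$

This also covers a truncated last phase. There are at most $\log_2(2T)$ phases, each with $n_\ell\le T$. By (B.2), the events $E_\ell^c$ contribute at most $R_*\log_2(2T)$ in total. The regret is therefore at most $(96K+1)R_*\log_2(2T)\le\Lambda R_*$. $\square$

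### B.3 Proof of Corollary 1

**Scaling.** Suppose that $R$ is certifiable for $\omega$ and that $\tilde\omega\le\kappa\omega$ with $\kappa\ge1$. Applying (3) to $g/\kappa$ shows that $\kappa R$ is certifiable for $\tilde\omega$. Multiplying all budgets by $\kappa$ increases $\omega$ by at most the factor $\kappa$, since $h/\kappa$ is then hidden for the original budgets.

**Necessity for each noise class.** Let $\omega$ correspond to the single pair $(2,\Gamma)$. Suppose that an algorithm has regret $R$ under one of the three noise classes. We show that $50R$ is certifiable for $\omega$. For the first two classes, this follows from part 1 of Theorem 1.

For Gaussian noise, define $\mu$ by running the algorithm on $g/5$ with that noise. Again $\int\Delta_g\,d\mu\le5R$. Let $h\in\mathcal F$ satisfy $\|h\|_{2,\mu}\le\Gamma$. Over the first $n$ rounds, the Kullback–Leibler divergence of this run from the run on $f_\pm$ equals $\|h/5\|_{2,\mu}^2/(2\Gamma^2)\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

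The event $\sum_{t\le n}\Delta_{f_\pm}(x_t)>5R$ has probability at most $1/5$ under $f_\pm$, and thus at most $3/10$ under $g/5$. So some input sequence makes both sums at most $5R$, and (B.1) gives $H\le50R/n$.

**Conclusion.** The model with $\Gamma_2=\sigma=\Gamma$, $r=2$ and no other noise contains all three classes. Its bound (2) is at most $2\omega$. Hence $100R$ is certifiable for it, and part 2 of Theorem 1 gives regret at most $100\Lambda R$ in each class. $\square$

## C Proofs for the special cases

### C.1 Constructing the designs

**Lemma C.1.** Let $R,\kappa\ge1$ and $0\le\delta_1\le\dots\le\delta_J$. Suppose that for every nonempty $A\subseteq\mathcal X$ and every $\delta\in[R/T,1)$, some design $\mu$ on $A$ of mass at most $R/\delta$ satisfies

$$\max_A|h|\le\kappa\delta\qquad\text{whenever }\delta_j\le\delta\text{ and }h\in\mathcal N_j(\mu).$$

Then the vector with entries $4\kappa\,(R\log_2(2T)+T\delta_j)$ is certifiable.

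*Proof.* Fix $g$ and $n$. For $l\ge1$, put $\eta_l\doteq2^lR/n$ and $A_l\doteq\{\Delta_g\le2\kappa\eta_l\}$. Add the designs for $(A_l,\eta_l)$ over all $l$ with $\eta_l<1$. There are at most $\log_2T$ of them, and their total mass is at most $n$. Place the remaining mass on a maximizer of $g$. Each level contributes at most $2\kappa R$ to $\int\Delta_g\,d\mu$, which proves (3a).

Let $h$ be hidden in $\mathcal M_j$ under the total design, and thus under each part. Given $x$, take the smallest $l\ge1$ with $\eta_l\ge\max\{\Delta_g(x)/(2\kappa),\delta_j\}$. Then $|h(x)|\le\kappa\eta_l$. This holds by hypothesis if $\eta_l<1$, and because $|h|\le1$ otherwise. Minimality of $l$ gives

$$|h(x)|\le\Delta_g(x)+2\kappa\delta_j+2\kappa R/n .$$

Adding the bounds for $x$ and $x'$ proves (3b). $\square$

### C.2 Proof of Theorem 2

Constants $c_1,c_2,\dots$ depend only on $k$ and $d$. Up to equivalence of norms, $\mathcal H_k$ is the space of restrictions to the cube of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [Wendland, 2004, Chapter 10].

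**Local approximation.** Let $\|h\|_{\mathcal H_k}\le\Gamma_f$, and extend $h$ to $\mathbb R^d$ with comparable Sobolev norm. Take a cube $Q$ of side $s\le1$. Consider the part of $h$ with frequencies $\|\zeta\|\le1/s$, and let $P$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the center of $Q$. By the Cauchy–Schwarz inequality,

$$\sup_Q|h-P|\le c_1\int\min\{1,s\|\zeta\|\}^{\lfloor\nu\rfloor+1}|\hat h(\zeta)|\,d\zeta\le c_2\Gamma_fs^\nu.\tag{C.1}$$

Here we used that $\int\min\{1,s\|\zeta\|\}^{2\lfloor\nu\rfloor+2}\|\zeta\|^{-2\nu-d}\,d\zeta$ is a finite multiple of $s^{2\nu}$.

Let $M$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$. Every finite nonempty set $A'$ contains a set $S$ of at most $M$ *nodes* such that

$$\max_{A'}|P|\le M\max_S|P|\tag{C.2}$$

for all these polynomials. To see this, take a basis of their restrictions to $A'$, and choose the points that maximize the absolute value of its evaluation determinant. By Cramer's rule, the corresponding Lagrange functions are bounded by one on $A'$.

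**Upper bound.** For $\delta<1$, the inequality $\delta_j(R)\le\delta$ is equivalent to

$$\Gamma_\infty\le\delta,\qquad(\Gamma_f/\delta)^{d/\nu}(\Gamma/\delta)^p\le R/\delta\quad\text{for all }(p,\Gamma)\in\mathcal P\text{ with }p<\infty.\tag{C.3}$$

For the last pair, $(\Gamma_\xi/\delta)^q=(m+1)(\sigma/\delta)^q$, which is nondecreasing in $j$ and at least $1/\delta$. Hence $\delta_j(R)$ is nondecreasing in $j$, and (C.3) implies $(\Gamma_f/\delta)^{d/\nu}\le T$.

For models with $\delta_j(R)=1$, the trivial bound $2T$ suffices. All other models have $\Gamma_f\le T^{\nu/d}$. Since $\mathcal H_k$ embeds in a Hölder space, restricting the inputs to a grid of at most $(2T)^{c_3}$ points adds at most one to their regret. We work on this grid.

Fix a nonempty subset $A$ of the grid and $\delta<1$. For each dyadic side length $s\in[1/(2T),1]$, partition the domain into $s^{-d}$ cubes. In each cube $Q$ that meets $A$, give mass $Rs^d/(M\delta)$ to every node of $A\cap Q$. The total mass is at most $R\log_2(4T)/\delta$.

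Suppose that $\delta_j(R)\le\delta$, and consider the side length with $s\le(\delta/\Gamma_f)^{1/\nu}<2s$. It belongs to our list. By (C.3), each of its nodes has mass at least $(\Gamma/\delta)^p/(2^dM)$ for every pair with $p<\infty$. Each of the four components of a hidden function is therefore at most $2^dM\delta$ in absolute value at these nodes. Now (C.1) and (C.2) give

$$\max_A|h|\le\big(2^{d+2}M^2+(M+1)c_2\big)\delta .$$

Lemma C.1, with $R\log_2(4T)$ in place of $R$, and Theorem 1 prove part 1.

**Lower bound.** Let $R_j$ be the regret of the given algorithm on $\mathcal M_j$. Put $\eta\doteq a\,\delta_j(R)$, for a sufficiently small $a\in(0,1]$ depending only on $k$ and $d$.

Let $x^{(1)}$ denote the first coordinate. The function $g(x)\doteq\eta x^{(1)}/2$ belongs to $\mathcal F_1$. On the half cube $\Omega\doteq\{x^{(1)}\le1/2\}$, its gap lies in $[\eta/4,\eta/2]$. Part 1 of Theorem 1, with $i=1$ and $n=T$, provides a design $\mu$ that satisfies (3b) with $17R_j$ and has $\mu(\Omega)\le68R/\eta$.

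Fix a smooth function with values in $[0,1]$, maximum one, and support in the open unit cube. Scaled to height $\eta$ and side $s\le1$, it has RKHS norm at most $c_4\eta s^{-\nu}$. For small $a$, the set $\Omega$ therefore contains the disjoint supports of at least $c_5(\Gamma_f/\eta)^{d/\nu}$ such bumps in $\mathcal F_j$. One of them, $h$, satisfies for all finite $p$

$$\|h\|_{p,\mu}^p\le\frac{68}{c_5}\,R\,\Gamma_f^{-d/\nu}\,\eta^{p-1+d/\nu}.$$

If the maximum in the definition of $\delta_j(R)$ is attained by $\Gamma_\infty$, then $\|h\|_\infty\le\Gamma_\infty$. If it is attained by a pair $(p,\Gamma)$ with $p<\infty$, the right side above is at most $68c_5^{-1}a^{d/\nu}\Gamma^p\le\Gamma^p$. In both cases $h\in\mathcal N_j(\mu)$.

Apply (3b) to the peak of $h$ and a maximizer of $g$. This gives $\eta\le\eta/2+17R_j/T$, which proves part 2.

**Known constants.** For each pair with $p<\infty$ and $\Gamma>0$, the corresponding summand $\rho_p$ of (4) is the fixed point of the decreasing map

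$$R\mapsto T\big(\Gamma_f^{d/\nu}\Gamma^p/R\big)^{\nu/((p-1)\nu+d)}.$$

The largest summand is at least one. If it exceeds $T$, the upper bound is trivial. Otherwise, choosing it as $R$ in part 1 gives the upper bound.

Conversely, if an algorithm has regret at most $\rho_p$, part 2 with $R=\rho_p$ shows that its regret is at least $c\min\{T,\rho_p\}$. Part 2 with $R=2T$ gives the lower bound $cT\min\{1,\Gamma_\infty\}$. Together these prove (4). $\square$

### C.3 Proof of Proposition 1

We verify the hypothesis of Lemma C.1 with $R=\rho$, $\kappa=2$ and $\delta_1=0$. Fix $A$ and $\delta\in[\rho/T,1)$, and put $l\doteq\lfloor\rho/(\delta\gamma)\rfloor$. From $\sqrt{T\gamma}\le\rho<\rho/\delta\le T$ we obtain $\gamma\le\rho/\delta$. Hence $l\ge1$ and

$$\rho/(2\delta)\le l\gamma\le\rho/\delta\le T .$$

Let $\Sigma_S$ be the Gaussian process posterior variance for inputs $S$ and noise variance $1/l$, and let $G_S$ be their Gram matrix. Starting from $S=\emptyset$, add any $x\in A$ with $\Sigma_S(x)>1/l$, until none remains. Points already in $S$ have variance below $1/l$, so none is added twice.

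Each addition multiplies $\det(I+lG_S)$ by $1+l\Sigma_S(x)>2$. This determinant equals $\det(I+G)$ for the design that repeats each point of $S$ exactly $l$ times. It is thus at most $e^{2\gamma_T}<2^\gamma$ as long as $|S|\le\gamma$. The procedure therefore stops with $|S|<\gamma$.

Give mass $l$ to each point of $S$. The posterior covariance is the reproducing kernel for the squared norm $\|h\|_{\mathcal H_k}^2+l\sum_Sh^2$. By the Cauchy–Schwarz inequality, every hidden $h$ satisfies

$$\max_A|h|\le\frac{\Gamma_f}{\sqrt l}+\Big(\sum_Sh^2\Big)^{1/2}\le\frac{\Gamma_f+\Gamma_2}{\sqrt l}+\frac{\Gamma_1}l+\Gamma_\infty\sqrt\gamma+\frac{\Gamma_\xi\gamma^{1/2-1/q}}{l^{1/q}}\le\frac\rho{l\gamma}\le2\delta.\qquad\square$$

### C.4 Proof of Proposition 2

Put $\alpha\doteq d/(100T)$, $\lambda^2\doteq50\log(eT)$ and $s\doteq\alpha^{1/q}/(2\lambda)$. Draw a Gaussian vector $\vartheta$ with mean zero and covariance $s^2I_d$, and let $f(x)=x^\top\vartheta$. Let $B_1,\dots,B_T$ be independent $\mathrm{Bernoulli}(\alpha)$ variables, and let $\Pi_t$ be the orthogonal projection onto $\mathrm{span}\{x_u:u<t,\ B_u=1\}$. Consider first the noise

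$$\xi_t=v_t(B_t/\alpha-1),\qquad v_t\doteq x_t^\top(I-\Pi_t)\vartheta .$$

Then $y_t=x_t^\top\Pi_t\vartheta+B_tv_t/\alpha$. The algorithm thus learns no more than the values $x_u^\top\vartheta$ from rounds with $B_u=1$.

Condition on all the $B_u$, the algorithm's seed, and the values revealed before round $t$. By induction, $(I-\Pi_t)\vartheta$ is then a centered Gaussian vector with covariance $s^2(I-\Pi_t)$. Consequently, $v_t$ is conditionally a centered Gaussian variable of variance at most $s^2$. Also, each revealed value increases $\mathbb E\|\Pi_t\vartheta\|_2^2$ by at most $s^2$. Hence

$$\mathbb E\,x_t^\top\vartheta\le\big(\mathbb E\|\Pi_t\vartheta\|_2^2\big)^{1/2}\le s\sqrt{\alpha T}=0.1\,s\sqrt d,\qquad\mathbb E\max f=\frac{\mathbb E\|\vartheta\|_1}{\sqrt d}\ge0.79\,s\sqrt d .$$

Let $E$ be the event that $\|\vartheta\|_2\le1$ and $|v_t|\le\lambda s$ for all $t$. Since $T\ge d^{1+q/2}$,

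$$\Pr(E^c)\le ds^2+2Te^{-\lambda^2/2}\le1/100 .$$

The sum of the gaps never exceeds $2T\|\vartheta\|_2$. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $0.2\,Ts\sqrt d$ to its expectation. So $E$ contributes at least $0.49\,Ts\sqrt d$.

Finally, modify the noise by setting $\xi_t=0$ whenever $|v_t|>\lambda s$. This changes nothing on $E$. For each fixed $\vartheta$ with $\|\vartheta\|_2\le1$, the modified instance is admissible: as in (A.3), the conditional $r$-th moment is at most $2(\lambda s)^r\alpha^{1-r}\le1$. The regret is therefore at least

$$0.49\,Ts\sqrt d\ \ge\ c\,\frac{d^{1/2+1/q}\,T^{1/r}}{\sqrt{\log(eT)}}.\qquad\square$$
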